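# A Majority Argument for Simplex Memory Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short proof is given of Ma's theorem on simplex memory neural networks. For a binary pattern $U$ of Hamming weight $d(U)>0$ and $0\le t<d(U)/2-1$, Ma's synchronous network retrieves $U$ from every input with at most $t$ errors and falls silent on every other input. The proof rests on one observation: an input with too many errors is disjoint from its successor, so the two cannot both contain the majority of $U$ that is needed to sustain activity. The separate analysis of inputs with exactly $t+1$ errors is no longer needed.

## 1. INTRODUCTION

How can a group of neurons recall one pattern from a damaged copy and yet not respond to unrelated inputs? Ma (1997) answered this question with the simplex memory neural network (SMNN), a symmetric network of binary neurons like that of Hopfield (1982), but operated synchronously. Its stored pattern attracts exactly a Hamming ball, and every other input leads to the quiescent state. These networks later served as the basic units of a hierarchical memory (Ma, 2003).

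The delicate part of Ma's theorem is the rejection of distant inputs. The original proof, which is the only earlier one known to us, divides the inputs into three classes, with fewer than, more than, or exactly $t+1$ errors. For the last class it finds the next state explicitly, computes the distance of that state from the pattern, and estimates this distance to reduce to the second class.

This article replaces that analysis with the fact that two disjoint sets cannot both hold a majority. The same principle underlies the voting schemes of Thomas (1979) and Gifford (1979) for replicated data. Here it is applied to two consecutive states of a network. No earlier result is assumed.

## 2. THE MATHEMATICAL MODEL AND THE PROOF

Consider $n$ neurons with weights $w_{ij}$ and a common threshold $\theta$. A state $X=(x_1,\dots,x_n)\in\{0,1\}^n$ is identified with the set $\{j:x_j=1\}$ of its excited neurons. Thus the quiescent state $O$ is the empty set, and the Hamming weight $d(X)$ is $|X|$. One synchronous step takes $X$ to

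$$F(X)=\{i:H_i(X)\ge 0\},\qquad H_i(X)=\sum_{j=1}^n w_{ij}x_j-\theta. \tag{1}$$

A state is *stable* if $F(X)=X$. Fix a pattern $U=(u_1,\dots,u_n)\in\{0,1\}^n$.

**DEFINITION 1.** *An error of $X$ is a neuron $j$ with $x_j\ne u_j$. The number of errors is the Hamming distance $d(X,U)$.*

**DEFINITION 2** (Ma, 1997). *A network is a SMNN of $U$ with error-correcting capacity $t$ if every initial state with at most $t$ errors reaches the stable state $U$, and every other initial state reaches the stable state $O$.*

Ma's network is given by

$$w_{ij}=\begin{cases}1&\text{if } u_i=u_j=1 \text{ and } i\ne j,\\ -1&\text{if } u_i\ne u_j,\\ 0&\text{otherwise,}\end{cases}\qquad\quad \theta=|U|-t-1. \tag{2}$$

**THEOREM 1** (Ma, 1997). *If $|U|>0$ and $0\le t<|U|/2-1$, then the network of eqn (2) is a SMNN of $U$ with error-correcting capacity $t$. Retrieval takes at most one step, and rejection at most two.*

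*Proof.* Since $w_{ij}\le u_iu_j$, neuron $i$ receives a total input of at most $u_i|X\cap U|$, while $\theta>|U|/2$ by hypothesis. Hence

$$F(X)\subseteq U\ \text{ always},\qquad F(X)=O\ \text{ if } X \text{ contains at most half of } U. \tag{3}$$

In particular, $O$ is stable.

For $i\in U$ we have $H_i(U)=|U|-1-\theta=t$. Each error $j\neq i$ lowers $H_i$ by exactly one, because it switches off an input $+1$ or switches on an input $-1$. As $w_{ii}=0$, it follows that for $i\in U$,

$$i\in F(X)\iff X \text{ has at most } t \text{ errors other than } i. \tag{4}$$

If $d(X,U)\le t$, then $F(X)=U$ by (3) and (4). In particular, $U$ is stable.

If $d(X,U)>t$, then $X$ and $F(X)$ are disjoint. Indeed, a common neuron would lie in $U$ by (3), so it would not be an error of $X$, and (4) would give $d(X,U)\le t$. One of the two states therefore contains at most half of $U$, and by (3) it is followed by $O$. Thus $F(F(X))=O$. $\square$

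## 3. THE DISCUSSION OF THE MAJORITY ARGUMENT

The inclusion in (3) and the rule (4) are forms of eqns (18) and (25) of Ma (1997). They are derived above without Ma's overlap counts $N^{ij}(X,U)$ or the identities between them. The disjointness can also be read from Ma's formulas, although it is not used as such there.

The new step is to combine disjointness with the majority condition in (3). This treats all rejected inputs together, and it requires neither the successor of such an input nor the distance of that successor from $U$ to be computed. The following two remarks show what else the argument explains. Neither is needed for Theorem 1.

### A. The Limit of Error Correction

The upper bound on $t$ says precisely that the threshold exceeds half of $|U|$. For $|U|>0$ and integers $0\le t<n$, this condition is also necessary for the network of eqn (2) to be a SMNN of $U$ with capacity $t$.

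If $\theta\le0$, then $O$ is not stable, so the complement of $U$, which has $n>t$ errors, is not rejected.

If $1\le\theta\le|U|/2$, then $\theta\le t+1$, and both (4) and the inclusion $F(X)\subseteq U$ still hold. Choose $X\subset U$ with $|X|=\theta$. It has $t+1$ errors, and (4) gives $F(X)=U\setminus X$, which has $\theta$ errors. If $\theta\le t$, the next state is $U$. If $\theta=t+1$, the next state is $X$ again, and the two halves of $U$ fire alternately forever. In neither case is $X$ rejected.

### B. Synapses of Unequal Efficiency

Since the proof does not single out the distance $t+1$, it also applies when errors have unequal costs. Give each neuron a real strength $a_j>0$, and write $a(S)=\sum_{j\in S}a_j$. Suppose that $U\ne O$ and

$$0\le t<\tfrac12a(U)-\max_{i\in U}a_i. \tag{5}$$

Use the weights $w_{ij}a_j$, the threshold $a(U)-a_i-t$ at each $i\in U$, and any positive thresholds elsewhere.

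The input to neuron $i$ is then at most $u_i\,a(X\cap U)$, and every threshold in $U$ exceeds $a(U)/2$. For $i\in U$ we still have $H_i(U)=t$, and an error $j\ne i$ lowers $H_i$ by $a_j$. So (3) and (4) hold with sets measured by $a$, and the rest of the proof is unchanged. The network retrieves $U$ when the errors have total strength at most $t$, and otherwise reaches $O$ within two steps.

## 4. CONCLUSION

We have proved Ma's theorem over its whole range $0\le t<d(U)/2-1$, with the same convergence times as the original proof. Activity can continue only while a majority of the pattern is excited, and an input with more than $t$ errors shares no excited neuron with its successor. Together these two facts silence every such input.
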